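# Correlated equilibrium implementation: A short proof with one proposer and one forecaster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Chen and Sun (2025) show that a social choice function is implementable in correlated equilibria if and only if it is Maskin monotonic. Their setting has two or more agents, finitely many states, complete information, lotteries and quasilinear transfers. We give a short, self-contained proof of this theorem, using a finite mechanism that levies no fines in equilibrium. One agent proposes a state, and a second agent reports a state that serves as a forecast of whether the proposal will be challenged. The key step is that a proposer who is certain to be fined gains by copying the forecaster's most likely report. This step removes the need for dictator lotteries. The same argument covers finite-valued social choice correspondences, where it lowers the required number of agents from three to two.

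## 1 Introduction

Implementation theory asks when a designer can make every equilibrium of a mechanism deliver a prescribed outcome. Maskin (1999) identified monotonicity as the central condition for Nash equilibrium. Correlated equilibrium is a more demanding target, since there are more equilibria to control. It is also an attractive one, because simple learning rules approach the set of correlated equilibria in every finite game (Hart and Mas-Colell, 2000).

Banerjee, Chen and Sun (2025), henceforth BCS, show that Maskin monotonicity characterizes implementation in correlated equilibria when there are finitely many states, at least two agents, lotteries and quasilinear transfers. In their mechanism every agent submits two type profiles. An agent who announces a false state is fined, and the proof shows that he would gain by announcing the true one. That deviation is safe only if the other agents' reports do not contradict the truth. To ensure this, BCS mix dictator lotteries into every challenge, with a weight small enough to preserve the incentive to challenge. Their proof uses two lemmas, three transfer rules for each ordered pair of agents, and five claims.

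This paper rests on the observation that the deviation need not be to the truth. We let a single agent propose a state, and we fine him only if the state reported by a second agent challenges his proposal. No state challenges itself. So the proposer can escape the fine with probability at least $1/|\Theta|$, where $\Theta$ is the set of states, by copying the second agent's most likely report. If the fine is large, he never makes a proposal that is fined with certainty. A second fine, on the other agent, ensures that every proposal with the wrong outcome is of this kind.

The resulting proof of sufficiency consists of one tie-breaking lemma and two claims. It uses no dictator lotteries, and only one constant has to be calibrated. Sections 2.4 and 2.5 contain the whole proof of the theorem. Sections 2.6 and 2.7 extend it to finite-valued correspondences, and Section 3 gives an example.

## 2 Mechanism and Proof of Implementation

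### 2.1 Environment

The agents are $\mathcal I=\{1,\dots,I\}$, with $I\ge 2$. Agent $i$ has a finite set of types $\Theta_i$, and the set of states is $\Theta\subseteq\prod_i\Theta_i$. The agents commonly know the state, and the designer does not.

The set of outcomes is $X=\Delta(A)\times\mathbb R^I$, where $\Delta(A)$ consists of the countably supported lotteries over a set $A$ of alternatives. Type $\theta_i$ values the outcome $x=(\ell,w)$ at
$$u_i(x,\theta_i)=v_i(\ell,\theta_i)+w_i,$$
where $v_i(\cdot,\theta_i)$ is a bounded expected utility function. Outcomes are averaged by mixing their lotteries and averaging their transfers, so the utility of an average is the average of the utilities. A *social choice function* (SCF) is a map $f:\Theta\to X$.

This is the environment of BCS. They also assume that distinct types rank lotteries differently and that no type is indifferent among all alternatives. We need neither assumption.

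### 2.2 Implementation

A *mechanism* consists of message sets $M_i$, an outcome function $g:M\to X$ and transfer rules $\tau_i:M\to\mathbb R$, where $M=\prod_i M_i$. It is *finite* if $M$ is finite. Agent $i$'s payoff at state $\theta$ is
$$U_i(m,\theta)=u_i(g(m),\theta_i)+\tau_i(m).$$
A distribution $\sigma$ on $M$ is a *correlated equilibrium* at $\theta$ if, for all $i$ and all $m_i,m_i'\in M_i$,
$$\sum_{m_{-i}}\sigma(m_i,m_{-i})\,\big[U_i(m_i',m_{-i},\theta)-U_i(m_i,m_{-i},\theta)\big]\le 0. \tag{1}$$

**Definition 1.** An SCF $f$ is *implementable in correlated equilibria* if some mechanism has the following property at every state $\theta$. A correlated equilibrium exists, and every profile $m$ in the support of any correlated equilibrium satisfies $g(m)=f(\theta)$ and $\tau_i(m)=0$ for all $i$.

As in BCS's definition, it is the equilibrium outcome that must be unique. BCS leave existence implicit. It is automatic for finite mechanisms, since every finite game has a mixed Nash equilibrium (Nash, 1951), and such an equilibrium satisfies (1).

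### 2.3 Maskin Monotonicity

**Definition 2.** An SCF $f$ is *Maskin monotonic* if, whenever $f(s)\ne f(\theta)$ for states $s$ and $\theta$, there are an agent $i$ and an outcome $x$ with
$$u_i(x,s_i)\le u_i(f(s),s_i)\quad\text{and}\quad u_i(x,\theta_i)>u_i(f(s),\theta_i). \tag{2}$$

We call $i$ a *whistle-blower*, and $x$ a *test allocation*, for the pair $(s,\theta)$.

### 2.4 The Mechanism

**Theorem 1 (BCS).** *In the environment of Section 2.1, an SCF is implementable in correlated equilibria if and only if it is Maskin monotonic. The implementing mechanism can be taken to be finite.*

Necessity follows from Maskin's argument. Suppose that a mechanism implements $f$ and that the pair $(s,\theta)$ has no whistle-blower. Then, for all $i$ and $x$,
$$u_i(x,\theta_i)-u_i(f(s),\theta_i)\le u_i(x,s_i)-u_i(f(s),s_i), \tag{3}$$
since otherwise subtracting the right-hand side from $i$'s transfer in $x$ would give a test allocation. Let $\sigma$ be a correlated equilibrium at $s$. On its support the outcome is $f(s)$, so by (3) each term of (1) is no larger at $\theta$ than at $s$. Hence $\sigma$ is also a correlated equilibrium at $\theta$, and $f(\theta)=f(s)$.

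For sufficiency, fix a Maskin monotonic $f$.

#### 2.4.1 Menus

**Lemma 1.** *There are finite menus $B_i(s)\subset X$, one for each agent $i$ and state $s$, such that:*

*(a) every type $t_i\in\Theta_i$ has a unique best item $x_i(s,t_i)$ in $B_i(s)$;*

*(b) $x_i(s,s_i)=f(s)$ for every $i$;*

*(c) if $f(\theta)\ne f(s)$, then $x_i(s,\theta_i)\ne f(s)$ for some $i$.*

*Proof.* Fix $s$ and start with $B_i(s)=\{f(s)\}$ for all $i$. For each $\theta$ with $f(\theta)\ne f(s)$ in turn, take $i$ and $x$ as in (2), lower $i$'s transfer in $x$ by some $\delta>0$, and add the result to $B_i(s)$. Choose $\delta$ small enough that type $\theta_i$ still strictly prefers the new item to $f(s)$, which gives (c). Also avoid the finitely many values of $\delta$ at which some type of agent $i$ is indifferent between the new item and an earlier one, which gives (a). Since $\delta>0$, type $s_i$ strictly prefers $f(s)$ to the new item, which gives (b). ∎

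We say that a type profile $t\in\prod_i\Theta_i$ *challenges* the state $s$ if $x_i(s,t_i)\ne f(s)$ for some $i$. States are type profiles, so the definition applies to them. By (b), **no state challenges itself**.

#### 2.4.2 Message Space and Outcome Function

Every agent $i$ reports a type $t_i\in\Theta_i$. Agent 1, the *proposer*, also reports a state $p\in\Theta$. Agent 2, the *forecaster*, also reports a state $r\in\Theta$. All reports are simultaneous, and we write a message profile as $m=(t,p,r)$. The profile $t$ need not be a state.

The designer draws an agent uniformly at random and selects the item that his reported type likes best in his menu for the proposal $p$:
$$g(m)=\frac1I\sum_{i\in\mathcal I}x_i(p,t_i). \tag{4}$$

#### 2.4.3 Transfer Rule

Let $D$ be the maximum of $|u_1(g(m),\theta_1)-u_1(g(m'),\theta_1)|$ over the finitely many $m,m'\in M$ and $\theta_1\in\Theta_1$. Fix $\eta>|\Theta|\,D$. There are two fines:

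- $\tau_1(m)=-\eta$ if $r$ challenges $p$.
- $\tau_2(m)=-1$ if exactly one of $r$ and $t$ challenges $p$.

In all other cases, and for all other agents, $\tau_i(m)=0$.

### 2.5 Proof of Implementation

The mechanism is finite, so correlated equilibria exist. Fix the true state $\theta$ and a correlated equilibrium $\sigma$ at $\theta$. We first show that the menu choices and the forecast are correct for whichever proposal is made. We then show that the true state does not challenge that proposal.

**Claim 1.** *At every $m=(t,p,r)$ in the support of $\sigma$, we have $x_i(p,t_i)=x_i(p,\theta_i)$ for all $i$, and $\tau_2(m)=0$.*

*Proof.* Let an agent $i\ne2$ replace $t_i$ by $\theta_i$, keeping $p$ if $i=1$. This affects only the $i$th term of (4) and leaves $\tau_i$ unchanged. By Lemma 1(a), it never lowers his payoff, and it strictly raises his payoff at any profile with $x_i(p,t_i)\ne x_i(p,\theta_i)$. By (1), no such profile is in the support.

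Now let agent 2 replace $(t_2,r)$ by $(\theta_2,\theta)$. At any profile in the support, the previous paragraph shows that $(\theta_2,t_{-2})$ and $\theta$ select the same items from the menus for $p$. So he pays no fine after deviating, and the second term of (4) becomes his best item. The deviation therefore never lowers his payoff on the support, and it strictly raises his payoff if $\tau_2(m)\ne0$ or $x_2(p,t_2)\ne x_2(p,\theta_2)$. By (1), neither occurs in the support. ∎

It follows that, throughout the support of $\sigma$,
$$r\text{ challenges }p\iff t\text{ challenges }p\iff\theta\text{ challenges }p. \tag{5}$$

**Claim 2.** *At every $m=(t,p,r)$ in the support of $\sigma$, the state $\theta$ does not challenge $p$.*

*Proof.* Suppose it does, and condition on agent 1's message $(t_1,p)$. By (5), he pays $\eta$ with conditional probability one. Let $s$ be a most likely value of agent 2's state report, so that it has conditional probability at least $1/|\Theta|$. If agent 1 sends $(t_1,s)$ instead, he pays nothing whenever agent 2 reports $s$, because no state challenges itself. His expected fine falls by at least $\eta/|\Theta|>D$, while his utility from $g$ falls by at most $D$. This contradicts (1). ∎

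Now take any $m=(t,p,r)$ in the support. By Claim 2 and Lemma 1(c), $f(p)=f(\theta)$. By Claim 2 and (5), neither $t$ nor $r$ challenges $p$. Hence every item in (4) equals $f(p)$, so $g(m)=f(\theta)$, and nobody is fined. This proves Theorem 1. ∎

**Remark 1.** The application to learning in BCS carries over. Hart and Mas-Colell (2000) prove that if all players of a finite game follow their regret-matching procedure, based on regrets for replacing one action by another, then the empirical distribution of play converges almost surely to the set of correlated equilibria. In our mechanism, the fraction of periods with outcome $f(\theta)$ and no fines therefore tends to one almost surely.

### 2.6 Social Choice Correspondences

A *social choice correspondence* (SCC) assigns a nonempty finite set $F(\theta)\subset X$ to each state.

**Definition 3.** An SCC $F$ is *implementable in correlated equilibria by a finite mechanism* if some finite mechanism satisfies the following at every state $\theta$:

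(i) each $z\in F(\theta)$ is the outcome of a pure Nash equilibrium at which every $\tau_i$ is zero;

(ii) every $m$ in the support of any correlated equilibrium has $g(m)\in F(\theta)$ and $\tau_i(m)=0$ for all $i$.

BCS write the outcome condition in (ii) as $\operatorname{supp}(g(m))\subseteq F(\theta)$. We ask that $g(m)$ itself belong to $F(\theta)$.

**Definition 4.** An SCC $F$ is *Maskin monotonic* if, whenever $z\in F(s)\setminus F(\theta)$, some agent $i$ and outcome $x$ satisfy (2) with $z$ in place of $f(s)$.

**Theorem 2.** *In the environment of Section 2.1, with any $I\ge2$, an SCC with nonempty finite values is implementable in correlated equilibria by a finite mechanism if and only if it is Maskin monotonic.*

BCS state this result for $I\ge3$. The additional difficulty is requirement (i), since the proposer must be kept from picking his favorite element of $F(\theta)$. We meet it by letting the forecaster list the proposals that he expects to go unchallenged.

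### 2.7 Proof of Theorem 2

For necessity, let $z\in F(s)$, and suppose that no agent and outcome satisfy (2) with $z$ in place of $f(s)$. Then (3) holds with $z$ in place of $f(s)$. A pure equilibrium at $s$ with outcome $z$, which exists by (i), therefore remains an equilibrium at $\theta$. By (ii), $z\in F(\theta)$.

For sufficiency, let $P=\{(s,z):s\in\Theta,\ z\in F(s)\}$ be the set of proposals. For $p=(s,z)$, build menus $B_i(p)$ as in Lemma 1, starting from $\{z\}$ and adding one perturbed test allocation for each $\theta$ with $z\notin F(\theta)$. Let $x_i(p,t_i)$ be the unique best item of type $t_i$. Let $K(t)$ be the set of proposals $p=(s,z)$ that $t$ does not challenge, meaning that $x_i(p,t_i)=z$ for all $i$. Parts (b) and (c) of the lemma become
$$z\in F(\theta)\ \Rightarrow\ (\theta,z)\in K(\theta),\qquad (s,z)\in K(\theta)\ \Rightarrow\ z\in F(\theta). \tag{6}$$
In particular, $K(\theta)$ is nonempty.

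Every agent reports a type. Agent 1 also reports $p\in P$, and agent 2 also reports a nonempty set $W\subseteq P$. The outcome is given by (4), and $D$ is defined as before. Agent 1 pays $\eta>|P|\,D$ if $p\notin W$. Agent 2 pays $1$ if $p$ lies in exactly one of $W$ and $K(t)$. There are no other fines.

*Requirement (i).* Given $z\in F(\theta)$, take $t=\theta$, $p=(\theta,z)$ and $W=\{p\}$. By (6), the outcome is $z$ and nobody is fined. If agent 1 changes $p$, he pays $\eta$ and gains at most $D$. Any other unilateral deviation can alter only the deviator's own term of (4), which is already his best item, and cannot raise his $\tau_i$ above zero. So this profile is a Nash equilibrium.

*Requirement (ii).* Fix a correlated equilibrium at $\theta$. The proof of Claim 1 applies with agent 2 deviating to $(\theta_2,K(\theta))$. Hence, throughout the support,
$$p\in W\iff p\in K(t)\iff p\in K(\theta).$$
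Suppose that agent 1 sends a message with $p\notin K(\theta)$ with positive probability. Conditional on that message, he is fined with certainty. Since $W$ is never empty, some proposal belongs to $W$ with conditional probability at least $1/|P|$. Switching to that proposal gains at least $\eta/|P|-D>0$, contradicting (1). Thus at every profile in the support, $p=(s,z)$ lies in $K(\theta)$, $K(t)$ and $W$. Nobody is fined, and the outcome is $z$, which belongs to $F(\theta)$ by (6). ∎

### 2.8 Related Literature

Correlated equilibrium is due to Aumann (1974). Monotonicity, its necessity, and the use of preference reversals to expose a false announcement are due to Maskin (1999). The pattern in which one agent announces and another may challenge is familiar from the sequential mechanisms of Moore and Repullo (1988). Jackson (1992) criticized the integer and modulo games used in the classical constructions.

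Abreu and Matsushima (1992) use dictator lotteries and fines to obtain virtual implementation by finite mechanisms. Building on them, Chen, Kunimoto, Sun and Xiong (2022) obtain exact implementation of Maskin monotonic SCFs in mixed Nash equilibrium by a finite mechanism with lotteries and transfers. Our menus are their *best challenge scheme*, which BCS also use, with ties broken. Averaging over agents as in (4) also comes from this line of work. Since mixed Nash equilibria are correlated equilibria, Section 2.5 reproves their basic sufficiency result. It does not give their refinement to arbitrarily small transfers.

The closest work is BCS, to whom Theorem 1 belongs, and we borrow two ideas from their proof. The first is to have another agent predict whether an announcer will challenge himself, and to base the announcer's fine on that prediction (their transfers $\tau^2$ and $\tau^3$). The second is that, conditional on announcing a state with the wrong outcome, an agent is challenged with probability one.

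What we add is the reduction to one proposer whose fine depends on one other report, together with the deviation in Claim 2. That deviation requires no information about how the agents would respond to proposals that are not made, which is why dictator lotteries can be dropped. In exchange, our mechanism treats the agents asymmetrically, and its larger fine carries a factor of $|\Theta|$.

## 3 Example: Bilateral Trade

We use two of the four states in BCS's bilateral trade example, with their test allocations. Agent 1 is the seller and agent 2 is the buyer. In state $L$ the cost is $2$ and the value is $12$. In state $H$ they are $8$ and $20$. Write $(q,\pi)$ for trade with probability $q$ and a payment $\pi$ from buyer to seller. The SCF is $f(L)=(1,6)$ and $f(H)=(1,10)$.

Take $B_2(L)=\{f(L)\}$ and $B_1(H)=\{f(H)\}$. The other two menus are as follows.

| Menu | Items | Chooser's utilities in $L$ | Chooser's utilities in $H$ |
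|---|---|---|---|
| $B_1(L)$ | $(1,6),\ (\tfrac12,3)$ | $4,\ 2$ | $-2,\ -1$ |
| $B_2(H)$ | $(1,10),\ (\tfrac12,2)$ | $2,\ 4$ | $10,\ 8$ |

Each state challenges the other, so the seller is fined exactly when $p\ne r$. Here $D=5$, and we may take $\eta=11$.

If the seller proposed $H$ in state $L$, the buyer would select his test allocation. If the seller proposed $L$ in state $H$, the seller would select his own. In either case the buyer would have to report the true state to forecast the challenge correctly, and the seller would be fined. Challenges by another agent and self-challenges, which BCS treat in separate steps, are thus handled by the same pair of fines.
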